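# ULAM-HYERS STABILITY WITHOUT CONTRACTION: RANDOM TRANSLATES OF NONEXPANSIVE MAPS AND FUZZY SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fixed point certificates for Fuzzy Support Vector Machines (FSVMs) rest on a contraction constant below one. For a singular kernel matrix the solver map is only nonexpansive, and the certificates are lost. We show that a small random translation restores them, and that this is a general property of nonexpansive maps. Let $T$ be a nonexpansive self-map of any $n$-dimensional normed space. Suppose that $T$ has a fixed point and that its $2\sigma$-approximate fixed points form a set of diameter at most $D$. If $v$ is uniform in the ball of radius $\sigma$, then with probability at least $1-\delta$ the map $T+v$ has a unique fixed point and is Ulam-Hyers stable with constant $O(n^5D/(\sigma\delta))$. Polynomially many averaged steps then form a Kikkawa-Suzuki contraction, although no number of steps need form a Banach contraction. For the Euclidean norm and Gaussian translations we prove a dimension-free bound for all monotone inclusions. It is governed by the Gaussian width of the domain and is sharp, up to an absolute factor, for every bounded domain. For FSVMs with randomly perturbed margins, this gives stability under solver error and under arbitrary changes of the memberships, with no assumption on the rank or conditioning of the data.

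**Keywords.** Ulam-Hyers Stability, Nonexpansive Maps, Kikkawa-Suzuki Contractions, Data Dependence, Smoothed Analysis, Fuzzy Support Vector Machines.

## 1. Introduction

Training a soft-margin SVM [8] amounts to solving a convex quadratic program. In the fuzzy variant of Lin and Wang [16], each sample carries a membership that limits its dual variable. Memberships are chosen heuristically and solvers stop early, so one wants to know how far either error can move the solution.

Chaudhary [6] studied this question through fixed point theory. When the kernel matrix $Q$ is positive definite, the projected gradient map is a contraction with some constant $c<1$. Ulam-Hyers stability follows with constant $1/(1-c)$, and the data dependence theory of [22] controls changes in the memberships. For a linear kernel with more samples than features, however, $Q$ is singular and the map is only nonexpansive. The method does not reach this case [6, Remark 3.7]. Polyhedral error bounds in the tradition of Hoffman [14] still give a finite constant, but it can be arbitrarily large for three samples on a line (Example 4.1).

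The same obstacle arises for splitting methods in convex optimisation and for value iteration in undiscounted games. We therefore ask a general question. *How much of the stability theory of contractions holds for a typical nonexpansive map?* We take "typical" in the sense of smoothed analysis [23]: the map $T$ is arbitrary, and only a small constant vector $v$ added to it is random.

We give two answers. In an arbitrary $n$-dimensional norm, Theorem 3.4 shows that with probability at least $1-\delta$,

$$\|x-x^*\|\le \frac{A_0\,n^5D}{\sigma\delta}\,\|x-Tx-v\|$$

whenever the residual on the right is at most $\sigma$. Here $x^*$ is the unique fixed point of $T+v$ and $A_0$ is an absolute constant. A bound $D$ at the single accuracy $2\sigma$ thus becomes a linear bound at all finer accuracies, without any smoothness or polyhedral structure. In Euclidean space, with Gaussian noise of standard deviation $\sigma$ per coordinate, Theorem 3.5 gives the constant $A_0\,\omega(K)/(\sigma\delta)$, where $\omega(K)$ is the Gaussian width of the domain. This order is optimal for every $K$ as $\delta\to0$.

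Data dependence and linear convergence follow (Corollary 3.7), as does the singular case of the FSVM problem (Theorem 3.8). The results also give the Kikkawa-Suzuki condition [15] an essential role. In [6] it is a consequence of ordinary contractivity. Here it holds in cases where ordinary contractivity fails for every iterate (Example 4.4).

Earlier results are qualitative or concern special classes. Mignot's differentiability theorem [18] implies that the Euclidean constant is finite for almost every $v$; see also [2, 10]. Reich and Zaslavski [21] show that most nonexpansive maps, in the sense of porosity, satisfy a weak form of contractivity. Hochart [13] uses accretive operators to prove generic uniqueness under translations for stochastic games. These results give no polynomial bound on a stability constant.

On the quantitative side, isolation lemmas [19, 5] treat random linear objectives over discrete sets, and Theorem 3.5 may be read as their analogue for monotone inclusions. The closest results are those of Anagnostides and Sandholm [3], who prove a polynomial smoothed error bound for matrix games when every entry is perturbed, and of Loff and Skomra [17], who give a smoothed analysis of value and policy iteration for deterministic games. We know of no earlier polynomial bound for general nonexpansive maps.

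Section 2 collects definitions and quoted results. Section 3 contains the theorems, Section 4 gives examples marking their limits, and Section 5 concludes.

## 2. Mathematical Preliminaries

We write $E$ for a real normed space of dimension $n\ge1$, $B$ for its closed unit ball, and $B(c,r)$ for an open ball. The Euclidean norm is $|\cdot|$, Lebesgue measure is $\operatorname{vol}$, and $\rho(A)$ is the spectral radius of a linear map $A$. The standard Gaussian measure and its density are both denoted by $\gamma$, and $\Phi$ is the standard normal distribution function. We fix $A_0=2\cdot10^5$; this value has not been optimised.

**2.1. The fuzzy SVM and its solver map.** Take labels $y\in\{-1,1\}^N$, memberships $s\in(0,1]^N$, a parameter $C>0$, and a positive semi-definite matrix $Q_{ij}=y_iy_jk(x_i,x_j)$. If sample $i$ is given the target margin $m_i$, the FSVM dual is

$$\max_{\alpha\in X_s}\ m^T\alpha-\tfrac12\alpha^TQ\alpha,\qquad X_s=\{\alpha: y^T\alpha=0,\ 0\le\alpha_i\le Cs_i\}. \tag{2.1}$$

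The usual choice is $m=\mathbf 1$. For $\tau>0$ with $\tau\lambda_{\max}(Q)\le2$, the map

$$T_s(\alpha)=\operatorname{Proj}_{X_s}\big(\alpha-\tau(Q\alpha-m)\big) \tag{2.2}$$

is nonexpansive, that is, $1$-Lipschitz, on Euclidean $\mathbb R^N$. Its fixed points are the solutions of (2.1).

**2.2. Approximate fixed points and the Ulam-Hyers constant.** For $T:E\to E$ put $\operatorname{Fix}_\epsilon(T)=\{x:\|x-Tx\|\le\epsilon\}$. Our standing hypothesis is

$$T\text{ is nonexpansive},\qquad \operatorname{Fix}(T)\neq\emptyset,\qquad \operatorname{diam}\operatorname{Fix}_{2\sigma}(T)\le D<\infty, \tag{H}$$

where $\sigma>0$. Every nonexpansive map with bounded range satisfies (H), with $D=\operatorname{diam}T(E)+4\sigma$.

**Definition 2.1** (Ulam-Hyers Constant of a Translate)**.** For $v\in\sigma B$, let $\kappa(v)\in[0,\infty]$ be the infimum of all $M\ge0$ such that

$$\|x-x^*\|\le M\|x-Tx-v\|\qquad\text{for all }x^*\in\operatorname{Fix}(T+v),\ x\in\operatorname{Fix}_{2\sigma}(T).$$

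Note that $\operatorname{Fix}_\sigma(T+v)\subseteq\operatorname{Fix}_{2\sigma}(T)$. So if $T+v$ has a fixed point and $\kappa(v)<\infty$, that fixed point is unique, and every $\epsilon$-approximate fixed point with $\epsilon\le\sigma$ lies within $\kappa(v)\epsilon$ of it.

**2.3. Monotone relations and Gaussian width.** A non-empty set $\Gamma\subseteq\mathbb R^n\times\mathbb R^n$ is *monotone* if $\langle x-x',u-u'\rangle\ge0$ for all $(x,u),(x',u')\in\Gamma$. One example is the graph of $I-T$, where $T$ is Euclidean nonexpansive on any subset of $\mathbb R^n$. In analogy with Definition 2.1, put

$$\kappa_\Gamma(v)=\inf\{M\ge0:\ |x-x^*|\le M|u-v|\text{ whenever }(x^*,v),(x,u)\in\Gamma\}.$$

If $\Gamma$ is not closed, probabilities involving $\kappa_\Gamma$ are outer probabilities.

We use the following standard facts [4, Chapters 20, 21 and 25].

- Every monotone relation has a maximal monotone extension.
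- Adding the normal cone of a closed convex set whose interior meets the domain preserves maximality.
- If $\Gamma$ is maximal, each set $\{x:(x,u)\in\Gamma\}$ is convex. It is non-empty if the domain of $\Gamma$ is bounded.
- (Minty) If $\Gamma$ is maximal and $\lambda>0$, every $z\in\mathbb R^n$ equals $u+\lambda x$ for exactly one $(x,u)\in\Gamma$.

For non-empty bounded $K\subseteq\mathbb R^n$, let $h_K(u)=\sup_{x\in K}\langle u,x\rangle$. The *Gaussian width* of $K$ is $\omega(K)=\int h_K\,d\gamma$. It is unchanged by translations and by passing to the closed convex hull. Comparison with two-point subsets gives $\operatorname{diam}K\le\sqrt{2\pi}\,\omega(K)\le3\omega(K)$.

**2.4. Kikkawa-Suzuki contractions and averaged iteration.**

**Definition 2.2** (Kikkawa-Suzuki Contraction [15], single-valued case)**.** A self-map $U$ of a metric space is a Kikkawa-Suzuki contraction with constant $c\in[0,1)$ if

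$$\tfrac1{1+c}\,d(x,Ux)\le d(x,x')\ \Longrightarrow\ d(Ux,Ux')\le c\,d(x,x').$$

**Theorem 2.3** (Cominetti, Soto and Vaisman [7])**.** *Let $R$ be a nonexpansive self-map of a bounded convex set $Y$ in a normed space, and let $S=(I+R)/2$. Then $\|S^kx-RS^kx\|\le2\operatorname{diam}(Y)/\sqrt{\pi k}$ for all $x\in Y$ and $k\ge1$.*

**2.5. Analytic tools.** We use Rademacher's theorem and the area formula [12]. We also use John's theorem: $E$ has coordinates in which $\|x\|\le|x|\le\sqrt n\|x\|$.

Let $g$ be a standard Gaussian vector. The heat semigroup $H_tf(z)=\mathbb Ef(z+\sqrt t\,g)$ preserves Lebesgue measure. The Ornstein-Uhlenbeck semigroup $P_tf(z)=\mathbb Ef(e^{-t}z+\sqrt{1-e^{-2t}}\,g)$ preserves $\gamma$.

**Theorem 2.4** (Hopf-Dunford-Schwartz Maximal Inequality [11, Section VIII.7])**.** *Let $(U_t)$ be either semigroup and $\mu$ its invariant measure. For bounded integrable $f\ge0$, put $f^*(z)=\sup_{t>0}t^{-1}\int_0^tU_rf(z)\,dr$. Then $\mu\{f^*>a\}\le a^{-1}\int f\,d\mu$ for every $a>0$.*

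The use of this inequality to avoid exponential dependence on the dimension is taken from Stein and Strömberg [24].

## 3. Core Theoretical Contribution

**3.1. Foundational lemmas.** Three lemmas prepare the result for general norms. The first bounds an operator norm by a spectral radius. It is a relative of the resolvent estimates of Davies and Simon [9].

**Lemma 3.1** (Inverse of an Accretive Matrix)**.** *Let $A:E\to E$ be linear and invertible, with $\|x+tAx\|\ge\|x\|$ for all $x\in E$ and $t>0$. Then the eigenvalues of $A^{-1}$ have non-negative real part, and*

$$\|A^{-1}\|\le\tfrac{25}{2}\,n\,\rho(A^{-1}).$$

*Proof.* We have $\|(I+tA)^{-1}\|\le1$. Hence every eigenvalue $\mu$ of $A$ satisfies $|1+t\mu|\ge1$ for all $t>0$. Letting $t\to0$ gives $\operatorname{Re}\mu\ge0$, and so $\operatorname{Re}\mu^{-1}\ge0$.

Take $t=5\rho(A^{-1})$ and $R=(I+tA)^{-1}$. Since $|1+t\mu|\ge t|\mu|\ge5$, the eigenvalues $\zeta_1,\dots,\zeta_n$ of $R$ have modulus at most $1/5$. Let $q$ be the remainder of $\zeta^{2n}$ on division by the characteristic polynomial of $R$. It has real coefficients, and Newton's interpolation formula gives

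$$q(\zeta)=\sum_{j=0}^{n-1}b_j\prod_{i=1}^j(\zeta-\zeta_i).$$

Here $b_j$ is the sum of the $\binom{2n}{j}$ monomials of degree $2n-j$ in $\zeta_1,\dots,\zeta_{j+1}$. The absolute values of the coefficients of $q$ therefore sum to at most

$$\sum_{j=0}^{n-1}\binom{2n}{j}5^{-(2n-j)}\Big(\frac65\Big)^j\le4^n\,5^{-(n+1)}\Big(\frac65\Big)^n\le\frac15.$$

By the Cayley-Hamilton theorem and $\|R\|\le1$, we get $\|R^{2n}\|=\|q(R)\|\le1/5$. Thus $\sum_{k\ge0}\|R^k\|\le5n/2$. Finally, $I-R=tAR$ gives $A^{-1}=t\sum_{k\ge1}R^k$. □

The second lemma is the classical Lipschitz truncation (see [1]), with a constant linear in $n$.

**Lemma 3.2** (Lipschitz Truncation)**.** *Let $F:E\to E$ be Lipschitz with compact support, and let $\ell>0$. There is a measurable set $O$ such that $F$ is $\ell$-Lipschitz on $E\setminus O$ and*

$$\operatorname{vol}O\le\frac{6n}{\ell}\int\|F'\|.$$

*Proof.* Use John's coordinates. Put $f=\|F'\|$, and let $f^*$ be its maximal function for the heat semigroup. Let $\gamma_b$ be the centred Gaussian density with covariance $bI$, where $b=1+1/n$. For all $z$,

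$$\frac{|z|\gamma(z)}{\gamma_b(z)}=b^{n/2}\,|z|\,e^{-|z|^2/(2n+2)}\le\sqrt{n+1}.$$

Integrating along rays from a point $u$ gives, for $R>0$,

$$\mathbb E\|F(u+Rg)-F(u)\|\le\int_0^R\mathbb E\big[|g|f(u+rg)\big]dr\le\sqrt{n+1}\int_0^RH_{br^2}f(u)\,dr\le\sqrt{n+1}\,Rf^*(u).$$

For the last step, substitute $t=br^2$. The resulting weight on $(0,bR^2)$ is decreasing and has integral $R$, so it is a mixture of indicators of intervals $(0,t)$.

Given $u\ne u'$, take $R=|u-u'|$. The minimum of the densities of $u+Rg$ and $u'+Rg$ has integral $2\Phi(-1/2)>1/2$. Integrate the inequality $\|F(u)-F(u')\|\le\|F(u)-F(z)\|+\|F(z)-F(u')\|$ against this minimum. The result is

$$\|F(u)-F(u')\|\le2\sqrt{n+1}\,R\,\big(f^*(u)+f^*(u')\big)\le3n\|u-u'\|\big(f^*(u)+f^*(u')\big).$$

Take $O=\{f^*>\ell/(6n)\}$ and apply Theorem 2.4. □

The third lemma replaces the Vitali covering lemma, which would cost a factor exponential in $n$. For equal radii, see Rehder [20].

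**Lemma 3.3** (Dilation of a Union of Balls)**.** *For any family of open balls in $E$ and any $\theta\ge1$,*

$$\operatorname{vol}\bigcup_iB(c_i,\theta r_i)\le\theta^n\operatorname{vol}\bigcup_iB(c_i,r_i).$$

*Proof.* By inner regularity we may assume that the family is finite. To each $z$ in the left-hand union, assign the smallest index $i$ minimising $\|z-c_i\|-\theta r_i$. Move $z$ to $z+(\theta-1)c_i$, which lies in $B(\theta c_i,\theta r_i)=\theta B(c_i,r_i)$. This map is a translation on each of finitely many measurable pieces, so it suffices to show that it is injective.

Suppose that $z$ and $z'$ have indices $i<j$ and the same image. Then $z=z'+(\theta-1)(c_j-c_i)$. By convexity of the norm, $\psi(x)=\|x-c_i\|-\|x-c_j\|$ is non-decreasing in the direction $c_j-c_i$. Hence $\psi(z)\ge\psi(z')$. But the choice of indices gives $\psi(z)\le\theta(r_i-r_j)<\psi(z')$, a contradiction. □

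**3.2. Ulam-Hyers stability in an arbitrary norm.**

**Theorem 3.4** (Stability of Random Translates)**.** *Let $T:E\to E$ satisfy* (H)*. Then $T+v$ has a fixed point for every $v\in\sigma B$. If $v$ is uniformly distributed in $\sigma B$, then for every $M>0$,*

$$\mathbb P\{\kappa(v)>M\}\le\frac{A_0\,n^5D}{\sigma M}. \tag{3.1}$$

*Proof.* We study the fixed point as a function of $v$. A volume argument bounds its derivative on average, so it is Lipschitz outside a small set $O$. We then show that one badly placed approximate fixed point forces a whole ball into $O$.

After shifting the origin we may assume $T0=0$. Then the compact set $X=\operatorname{Fix}_{2\sigma}(T)$ lies in $DB$. We may also assume $M\ge64n^2D/\sigma$, since otherwise (3.1) is trivial. Write $V=\operatorname{vol}(\sigma B)$.

*Step 1: regularisation.* For $0<\epsilon\le\sigma/(4D)$, put $G_\epsilon=(1+\epsilon)I-T$. By Banach's theorem, $G_\epsilon$ is a bi-Lipschitz bijection of $E$. Write $F=F_\epsilon$ for its inverse. Nonexpansiveness gives

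$$\|x-x'+t(G_\epsilon x-G_\epsilon x')\|\ge\|x-x'\|\qquad(t>0). \tag{3.2}$$

If $\|u\|\le3\sigma/2$ and $\|F(u)\|\le2D$, then $\|(I-T)F(u)\|=\|u-\epsilon F(u)\|\le2\sigma$. Thus $F(u)\in X$ and $\|F(u)\|\le D$. Since $F$ is continuous and $F(0)=0$, connectedness gives

$$F\big(\tfrac32\sigma B\big)\subseteq X\subseteq DB. \tag{3.3}$$

In particular, for $v\in\sigma B$ the points $F_\epsilon(v)$ have a cluster point as $\epsilon\to0$, and it is a fixed point of $T+v$.

In Steps 2 and 3 we bound, uniformly in $\epsilon$, the volume of

$$Z_\epsilon=\{v\in\sigma B:\ \|x-F(v)\|>M\|G_\epsilon x-v\|\text{ for some }x\in X\}.$$

*Step 2: the average derivative.* Wherever $F$ is differentiable, $F'$ is invertible, and (3.2) gives $\|F'h+th\|\ge\|F'h\|$ for all $h$ and $t>0$. So Lemma 3.1 applies to $A=(F')^{-1}$.

Put $\lambda=\sigma/(2nD)$. Each eigenvalue $\mu$ of $F'$ has $\operatorname{Re}\mu\ge0$, so $|1+\lambda\mu|\ge\max\{1,\lambda|\mu|\}$. Therefore

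$$\|F'\|\le\frac{25n}{2}\rho(F')\le\frac{25n}{2\lambda}\,|\det(I+\lambda F')|.$$

Let $\Omega=(1+\frac1{2n})\sigma B$. The map $I+\lambda F=((1+\epsilon+\lambda)I-T)\circ F$ is injective. By (3.3) it sends $\Omega$ into $(1+\frac1n)\sigma B$. The area formula gives

$$\int_\Omega\|F'\|\le\frac{25n}{2\lambda}\,eV=25e\,\frac{n^2D}{\sigma}V.$$

Choose a $(4n/\sigma)$-Lipschitz function $\chi:E\to[0,1]$ that equals $1$ on $\Omega_1=(1+\frac1{4n})\sigma B$ and vanishes outside $\Omega$. Then

$$\int\|(\chi F)'\|\le\big(25e\,n^2+4\sqrt e\,n\big)\frac D\sigma V\le75\,\frac{n^2D}{\sigma}V.$$

Apply Lemma 3.2 to $\chi F$ with $\ell=M/(64n^2)$. We obtain a set $O$ such that $F$ is $\ell$-Lipschitz on $\Omega_1\setminus O$, and

$$\operatorname{vol}O\le28800\,\frac{n^5D}{\sigma M}V. \tag{3.4}$$

*Step 3: from one approximate fixed point to a ball.* Let $v\in Z_\epsilon\setminus O$, with witness $x_1\in X$. Put

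$$x_0=F(v),\qquad L=\|x_1-x_0\|,\qquad r=\|G_\epsilon x_1-v\|.$$

Then $Mr<L\le2D$, and $r>0$ because $G_\epsilon$ is injective. Define

$$t=4nr,\qquad c=G_\epsilon x_1+\frac tL(x_1-x_0).$$

Thus $\|c-v\|\le t+r$. We claim that $B(c,t-r)\subseteq O$.

Take $u\in B(c,t-r)$ and put $x=F(u)$. Applying (3.2) with step $L/t$ gives

$$\|x_1-x\|\le\Big\|x_1-x+\frac Lt(G_\epsilon x_1-u)\Big\|=\Big\|x_0-x+\frac Lt(c-u)\Big\|\le\|x-x_0\|+L-\frac{Lr}t.$$

Since also $\|x_1-x\|\ge L-\|x-x_0\|$, it follows that

$$\|F(u)-F(v)\|\ge\frac{Lr}{2t}=\frac L{8n}>8n\ell r.$$

On the other hand,

$$\|u-v\|<2t=8nr<\frac{16nD}{M}\le\frac{\sigma}{4n}.$$

Hence $u\in\Omega_1$ and $\|F(u)-F(v)\|>\ell\|u-v\|$. As $v\in\Omega_1\setminus O$, this forces $u\in O$, proving the claim.

Now $t+r<(1+\frac1n)(t-r)$. So every point of $Z_\epsilon\setminus O$ lies in the concentric $(1+\frac1n)$-dilate of a ball contained in $O$. Lemma 3.3 and (3.4) give

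$$\operatorname{vol}Z_\epsilon\le(1+e)\operatorname{vol}O\le\frac{A_0n^5D}{\sigma M}V. \tag{3.5}$$

*Step 4: passage to the limit.* Suppose $\kappa(v)>M$. Then there are $x^*\in\operatorname{Fix}(T+v)\subseteq X$ and $x\in X$ with $\|x-x^*\|>M\|x-Tx-v\|$. If $v\notin Z_\epsilon$, the triangle inequality through $F_\epsilon(v)$ gives

$$\|x-x^*\|\le M\big(\|G_\epsilon x-v\|+\|G_\epsilon x^*-v\|\big)\le M\|x-Tx-v\|+2M\epsilon D.$$

This fails for small $\epsilon$, so $v\in Z_{1/k}$ for all large $k$. The set $\{\kappa>M\}$ is a countable union of compact sets, and so is measurable. Fatou's lemma and (3.5) yield (3.1). □

**3.3. The sharp Euclidean bound.** In Euclidean space the dimension can be removed altogether. We use Minty's parametrisation with the area formula, as Alberti and Ambrosio do [2]. The additional idea is to detect instability through the overlap of two Gaussian kernels.

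**Theorem 3.5** (Gaussian Width Governs Stability)**.** *Let $K\subseteq\mathbb R^n$ be non-empty and bounded, and let $v\sim\mathcal N(0,\sigma^2I)$.*

(i) *For every monotone $\Gamma\subseteq K\times\mathbb R^n$ and every $M>0$,*

$$\mathbb P\{\kappa_\Gamma(v)>M\}\le\frac{A_0\,\omega(K)}{\sigma M}.$$

(ii) *For every $\omega'<\omega(K)$ there is a monotone $\Gamma\subseteq K\times\mathbb R^n$ such that $\mathbb P\{\kappa_\Gamma(v)>M\}\ge2\omega'/(\sigma M)$ for all sufficiently large $M$.*

*Proof.* Rescaling the second coordinate reduces both parts to $\sigma=1$.

(i) Extend $\Gamma$ to a maximal monotone relation, and add the normal cone of the closed $\epsilon$-neighbourhood of $\operatorname{conv}K$. The result is maximal and contains $\Gamma$. The width of that neighbourhood tends to $\omega(K)$ as $\epsilon\to0$. We may therefore assume that $K$ is compact and convex and that $\Gamma$ is maximal. Some pair $(x,0)$ then lies in $\Gamma$, and after translating $K$ we may assume $(0,0)\in\Gamma$.

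Write $\omega=\omega(K)$, $d=\operatorname{diam}K$ and $h=h_K$. The function $h$ is non-negative and $d$-Lipschitz. We may assume $M\ge300\omega$. Put $\lambda=10/M$, so that $\lambda d\le1/10$.

*Step 1: little volume is lost.* Write each $z$ as $u+\lambda x$ with $(x,u)\in\Gamma$, and set $\Psi(z)=u$. Monotonicity gives

$$|z-z'|^2\ge|u-u'|^2+\lambda^2|x-x'|^2. \tag{3.6}$$

Thus $\Psi$ is $1$-Lipschitz, $\Psi(0)=0$, and $J=|\det\Psi'|$ takes values in $[0,1]$.

The fibres of $\Psi$ are non-empty, bounded and convex. By the area formula almost every fibre is finite, and hence is a single point. For integrable $\varphi$ we therefore have

$$\int\varphi(\Psi z)J(z)\,dz=\int\varphi(u)\,du. \tag{3.7}$$

Put $\Delta(z)=|z|^2-|\Psi z|^2$. Then

$$0\le\Delta(z)\le2\lambda h(\Psi z)+\lambda^2d^2. \tag{3.8}$$

Since $\gamma(z)=\gamma(\Psi z)e^{-\Delta(z)/2}\ge\gamma(\Psi z)(1-\Delta(z)/2)$, equations (3.7) and (3.8) show that $f=1-J$ satisfies

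$$\int f\,d\gamma\le\lambda\omega+\tfrac12\lambda^2d^2\le2\lambda\omega. \tag{3.9}$$

*Step 2: instability forces a local loss of volume.* Suppose $\kappa_\Gamma(v)>M$ and $\lambda h(v)\le1/10$. Choose $(x_0,u_0),(x_1,u_1)\in\Gamma$ with $u_0=v$ and $|x_0-x_1|>M|u_0-u_1|$. Put $z_j=u_j+\lambda x_j$ and $r=|z_0-z_1|$. By (3.6),

$$10|u_0-u_1|<r\le d/M+\lambda d\le1.$$

Also $h(u_1)\le h(v)+d^2/M$. So (3.8) gives $\Delta(z_j)\le0.4$ for $j=0,1$.

For $t>0$ put $a=e^{-t}$, and let $p_t(z',\cdot)$ be the density of $\mathcal N(az',(1-a^2)I)$. This is the kernel of $P_t$. We use the identity

$$|z-az'|^2=a|z-z'|^2+(1-a)|z|^2-a(1-a)|z'|^2.$$

Since $|\Psi z-u_j|\le|z-z_j|$ and $|\Psi z|\le|z|$, it yields, for all $z$,

$$p_t(z_j,z)\le\exp\Big(\frac{a\,\Delta(z_j)}{2(1+a)}\Big)p_t(u_j,\Psi z)\le e^{0.1}p_t(u_j,\Psi z). \tag{3.10}$$

Let $q=\max_jp_t(z_j,\cdot)$, $\tilde q=\max_jp_t(u_j,\cdot)$ and $\theta=r/\sqrt{e^{2t}-1}$. The centres of the two Gaussians in $q$ are $\theta$ standard deviations apart. Those in $\tilde q$ are at most $\theta/10$ standard deviations apart. If $1\le\theta\le2$, then

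$$\int q=2\Phi(\theta/2)\ge1.38,\qquad\int\tilde q\le2\Phi(0.1)\le1.08.$$

By (3.10) and (3.7), $\int qJ\le e^{0.1}\int\tilde q\le1.2$. Hence $\int qf\ge0.18$. The Cauchy-Schwarz inequality and $f^2\le f$ now give

$$0.18^2\le P_tf(z_0)\int\frac{q^2}{p_t(z_0,\cdot)}\le(1+e^{\theta^2})\,P_tf(z_0)\le56\,P_tf(z_0).$$

Thus $P_tf(z_0)>1/2000$ for all $t\in[t_1,t_2]$, where $t_1=\frac12\ln(1+r^2/4)$ and $t_2=\frac12\ln(1+r^2)$. Since $r\le1$, we have $t_1\le t_2/2$. The Ornstein-Uhlenbeck maximal function therefore satisfies $f^*(z_0)>1/4000$.

*Step 3: conclusion.* Each $v$ considered in Step 2 lies in $\Psi(Z)$, where $Z=\{f^*>1/4000,\ \Delta\le0.4\}$. By the area formula, Theorem 2.4 and (3.9),

$$\gamma(\Psi(Z))\le\int_Z\gamma(\Psi z)\,dz\le e^{0.2}\gamma(Z)\le8000\,e^{0.2}\lambda\omega.$$

Markov's inequality gives $\gamma\{\lambda h>1/10\}\le10\lambda\omega$. The two bounds sum to at most $10^4\lambda\omega=10^5\omega/M$.

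(ii) Choose a finite set $K_0\subseteq K$ with $\omega(K_0)>\omega'$, consisting of the vertices of its convex hull. For $x\in K_0$ let $N_x=\{u:\langle u,x\rangle=h_{K_0}(u)\}$. The relation $\Gamma=\{(x,u):x\in K_0,\ u\in N_x\}$ is monotone.

The cones $N_x$ tile $\mathbb R^n$. Their facets are the walls $W_e=N_x\cap N_{x'}$, one for each edge $e=[x,x']$ of $\operatorname{conv}K_0$. The outward unit normal of $N_x$ on $W_e$ is $(x'-x)/|e|$, where $|e|=|x'-x|$. Since $\nabla\gamma(u)=-u\gamma(u)$, the divergence theorem gives

$$\omega(K_0)=\sum_x\int_{N_x}\langle u,x\rangle\gamma(u)\,du=\sum_e|e|\int_{W_e}\gamma\,d\mathcal H^{n-1}. \tag{3.11}$$

Take a compact subset $W_e'$ of the relative interior of each wall. Consider the open slab over $W_e'$ of half-width $|e|/M$ in the normal direction. For large $M$ these slabs are disjoint, and each lies in the union of its two adjacent cones.

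Suppose $v$ lies in such a slab, say $v\in N_x$, and let $u$ be its projection to the wall. Then $(x,v),(x',u)\in\Gamma$ and $|x-x'|>M|v-u|$. Hence $\kappa_\Gamma(v)>M$, and

$$\liminf_{M\to\infty}M\,\mathbb P\{\kappa_\Gamma>M\}\ge2\sum_e|e|\int_{W_e'}\gamma\,d\mathcal H^{n-1}.$$

Exhausting the walls and using (3.11) gives the lower bound $2\omega(K_0)>2\omega'$. □

**3.4. Kikkawa-Suzuki contraction and data dependence.** It is a familiar principle that an error bound turns sublinear convergence into linear convergence. Here it also yields the Kikkawa-Suzuki condition.

**Proposition 3.6** (From Stability to Contraction)**.** *Let $R:E\to E$ be nonexpansive with a fixed point $x^*$, and let $Y=\operatorname{Fix}_\eta(R)$ with $0<\eta\le\infty$. Suppose $\|x-x^*\|\le M\|x-Rx\|$ on $Y$. Put $S=(I+R)/2$ and $k=\lceil750M^2\rceil$. Then $U=S^k$ maps $Y$ into itself and*

$$\|Ux-x^*\|\le\tfrac1{12}\|x-x^*\|\qquad(x\in Y). \tag{3.12}$$

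*Moreover, $U$ is a Kikkawa-Suzuki contraction of $Y$ with constant $1/2$.*

*Proof.* We have $\|Sx-RSx\|\le\|Sx-Rx\|+\|x-Sx\|=\|x-Rx\|$, so $S(Y)\subseteq Y$. The closed ball about $x^*$ of radius $\|x-x^*\|$ is invariant under $R$. Theorem 2.3 on this ball gives

$$\|Ux-x^*\|\le M\|Ux-RUx\|\le\frac{4M}{\sqrt{\pi k}}\|x-x^*\|,$$

which implies (3.12). In particular $\|x-Ux\|\ge\frac{11}{12}\|x-x^*\|$.

If $x,x'\in Y$ and $\frac23\|x-Ux\|\le\|x-x'\|$, then $\|x-x^*\|\le2\|x-x'\|$ and $\|x'-x^*\|\le3\|x-x'\|$. By (3.12), $\|Ux-Ux'\|\le\frac5{12}\|x-x'\|$. □

**Corollary 3.7** (Contraction Theory for Random Translates)**.** *Assume* (H)*, let $v$ be uniform in $\sigma B$, and put $M=A_0n^5D/(\sigma\delta)$ with $0<\delta<1$. With probability at least $1-\delta$, all of the following hold.*

(a) *The map $T+v$ has a unique fixed point $x^*$, and $\operatorname{Fix}_\epsilon(T+v)\subseteq x^*+M\epsilon B$ for every $\epsilon\le\sigma$.*

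(b) *Let $\epsilon\le\sigma$, and let $\tilde T$ be any multi-valued map with $\tilde T(x)\subseteq Tx+v+\epsilon B$ for all $x$. Then every fixed point of $\tilde T$ lies within $M\epsilon$ of $x^*$.*

(c) *On $\operatorname{Fix}_\sigma(T+v)$, a block of $\lceil750M^2\rceil$ steps of $x\mapsto\frac12(x+Tx+v)$ is a Kikkawa-Suzuki contraction. Each block divides the distance to $x^*$ by at least $12$.*

*Proof.* Part (a) is Theorem 3.4. In (b), every fixed point of $\tilde T$ lies in $\operatorname{Fix}_\epsilon(T+v)$. Part (c) is Proposition 3.6. □

By Theorem 2.3, the iteration started at an arbitrary $x_0$ enters $\operatorname{Fix}_\sigma(T+v)$ within $\lceil16\|x_0-x^*\|^2/(\pi\sigma^2)\rceil$ steps.

**3.5. Stability of the FSVM with a singular kernel matrix.** We now perturb only the target margins in (2.1). The samples, labels and kernel are arbitrary, and no ridge term is added.

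**Theorem 3.8** (Solver Error and Membership Perturbation)**.** *Fix $Q$, $y$, $s$, $C$ and $\tau$ as in Section 2.1. Let $m=\mathbf 1+v$ with $v\sim\mathcal N(0,\sigma^2I)$, let $0<\delta<1$, and put*

$$\Lambda=1+\frac{A_0\,C\|s\|_1}{\tau\sigma\delta}.$$

*With probability at least $1-\delta$, problem* (2.1) *has a unique solution $\alpha^*$, and*

$$|\alpha-\alpha^*|\le\Lambda\big(|\alpha-T_{\tilde s}(\alpha)|+2C\|s-\tilde s\|_1\big) \tag{3.13}$$

*simultaneously for all $\alpha\in\mathbb R^N$ and all $\tilde s\in(0,1]^N$. On the same event, $((I+T_s)/2)^k$ is a Kikkawa-Suzuki contraction of $\mathbb R^N$ for $k=\lceil750\Lambda^2\rceil$.*

*Proof.* Let $\Gamma$ consist of the pairs $(\alpha,Q\alpha-\mathbf 1+\nu)$, where $\alpha\in X_s$ and $\nu$ lies in the normal cone of $X_s$ at $\alpha$. This relation is monotone, and $(\alpha,v)\in\Gamma$ exactly when $\alpha$ solves (2.1). A solution $\alpha^*$ exists by compactness.

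Comparison with the box gives $\omega(X_s)\le C\|s\|_1$. By Theorem 3.5, with probability at least $1-\delta$ we have $\kappa_\Gamma(v)\le M:=A_0C\|s\|_1/(\sigma\delta)$. We work on this event, on which $\alpha^*$ is unique.

For $\alpha\in\mathbb R^N$ put $\alpha^+=T_s(\alpha)$. The vector $(\alpha-\alpha^+)/\tau-Q\alpha+m$ is normal to $X_s$ at $\alpha^+$. Hence

$$\big(\alpha^+,\ v+\tau^{-1}(I-\tau Q)(\alpha-\alpha^+)\big)\in\Gamma.$$

Since $I-\tau Q$ has operator norm at most one, $|\alpha^+-\alpha^*|\le(M/\tau)|\alpha-\alpha^+|$. Thus

$$|\alpha-\alpha^*|\le\Lambda\,|\alpha-T_s(\alpha)|. \tag{3.14}$$

Proposition 3.6 with $\eta=\infty$ gives the last assertion of the theorem.

It remains to compare $p=\operatorname{Proj}_{X_s}z$ with $\tilde p=\operatorname{Proj}_{X_{\tilde s}}z$ for an arbitrary $z$. Let $\Pi_s$ be the projection onto $\prod_i[0,Cs_i]$. There are Lagrange multipliers $b,\tilde b\in\mathbb R$ with $p=\Pi_s(z-by)$ and $\tilde p=\Pi_{\tilde s}(z-\tilde by)$. Put $q=\Pi_{\tilde s}(z-by)$. Then $\|p-q\|_1\le C\|s-\tilde s\|_1$. The numbers $y_i(q_i-\tilde p_i)$ all have the same sign, so

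$$\|q-\tilde p\|_1=|y^T(q-\tilde p)|=|y^T(q-p)|\le C\|s-\tilde s\|_1.$$

Hence $|T_s(\alpha)-T_{\tilde s}(\alpha)|\le2C\|s-\tilde s\|_1$, and (3.13) follows from (3.14). □

The memberships $\tilde s$ may be chosen after $v$ is known. The cost of the perturbation is also controlled. If $\alpha^0$ is a fixed solution for $m=\mathbf 1$, then $\alpha^*$ loses at most $\langle v,\alpha^*-\alpha^0\rangle$ in the unperturbed objective. The expectation of this loss is at most $\sigma\omega(X_s)$.

**Remark 3.9** (Games)**.** For an $n_1\times n_2$ matrix game, the equilibrium conditions form a monotone relation over a product of two simplices. This domain has width at most $\sqrt{2\ln n_1}+\sqrt{2\ln n_2}$. A translation adds one random number to each row and one to each column of the payoff matrix. Thus $n_1+n_2$ random numbers suffice for $\kappa_\Gamma=O(\sqrt{\ln(n_1n_2)}/(\sigma\delta))$. The polynomial bound of [3] uses $n_1n_2$ random entries and is stated for a different residual, the duality gap.

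The Shapley operator of an undiscounted zero-sum stochastic game with $n$ states is nonexpansive on $\mathbb R^n/\mathbb R\mathbf 1$, normed by $\max_ix_i-\min_ix_i$. A translation adds a state-dependent payoff. Under (H), Corollary 3.7 shows that damped relative value iteration eventually gains each digit of the bias vector in a number of steps polynomial in $n$, $D/\sigma$ and $1/\delta$. This allows random transitions and simultaneous moves, which lie outside the deterministic setting of [17], at the price of the parameter $D$.

## 4. Examples and Sharpness

**Example 4.1** (A perturbation is needed)**.** Use the linear kernel on $\mathbb R$, with positive samples at $1$ and $1+\eta$ and a negative sample at $-1$, where $0<\eta<1$. Take $C=1$, $s=m=\mathbf 1$ and $\tau=1/6$. The unique dual solution is $(\frac12,0,\frac12)$. At $\alpha=(0,\frac12,\frac12)$ the gradient $Q\alpha-\mathbf 1$ is $O(\eta)$, so $|\alpha-T_s(\alpha)|=O(\eta)$. The Ulam-Hyers constant is therefore at least of order $1/\eta$.

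**Example 4.2** (The factor $nD/(\sigma M)$ is needed)**.** In Euclidean space let $T=\operatorname{Proj}_{RB}-\operatorname{Proj}_{\sigma B}$, where $R\ge3\sigma$. This radial map is nonexpansive and satisfies (H) with $D=2(R+\sigma)$. For $0<|v|<\sigma$, the fixed point of $T+v$ is $v$. The point $Rv/|v|$ has residual $\sigma-|v|$ and lies at distance at least $D/4$ from it. For uniform $v\in\sigma B$, it follows that

$$\mathbb P\{\kappa(v)>M\}\ge1-\exp\Big(-\frac{nD}{4\sigma M}\Big).$$

So the dependence on $D/(\sigma M)$ in (3.1) is optimal, and the power of $n$ cannot be less than one.

**Example 4.3** (Lipschitz constant one is the threshold)**.** Let $L>1$ and $\phi(t)=\operatorname{dist}(t,\frac\sigma L\mathbb Z)$. On $\mathbb R^n$ with the maximum norm, put

$$T(x)=\big(0,L\phi(x_1),\dots,L\phi(x_{n-1})\big).$$

This map is $L$-Lipschitz, fixes $0$, and has $\operatorname{diam}\operatorname{Fix}_{2\sigma}(T)\le5\sigma$. The unique fixed point of $T+v$ is given by $x_1=v_1$ and $x_{i+1}=v_{i+1}+L\phi(x_i)$. Increasing $v_1$ by a sufficiently small $t>0$ moves $x_n$ by $L^{n-1}t$. Hence $\kappa(v)\ge L^{n-1}$ for every $v$, and no polynomial bound holds for any fixed $L>1$.

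**Example 4.4** (The Kikkawa-Suzuki condition cannot be replaced by Banach's)**.** Let $Z\subseteq\mathbb R$ be open and dense with finite measure, and put $T(x)=\int_0^x\mathbf 1_Z$. This map is nonexpansive with bounded range, so Corollary 3.7 applies. For every $v$, the map $S(x)=\frac12(x+Tx+v)$ is a homeomorphism with slope one on $Z$. Therefore $S^k$ has slope one on the dense open set $\bigcap_{j<k}S^{-j}(Z)$. No iterate of $S$ is a Banach contraction on any interval.

## 5. Conclusion

In finite dimensions, a nonexpansive map satisfying (H) acquires the main stability properties of a contraction after a small random translation. Theorem 3.4 and Corollary 3.7 give uniqueness, Ulam-Hyers stability, data dependence and linear convergence, with polynomial constants in every norm. Theorem 3.5 identifies the Gaussian width as the correct parameter in Euclidean space. Theorem 3.8 extends the certificates of [6] to every positive semi-definite kernel matrix once the margins are perturbed. These statements concern the translated problem, and Example 4.1 shows that they cannot hold for every unperturbed instance.

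The optimal power of $n$ in Theorem 3.4 remains open. It lies between $1$ and $5$, and we do not know whether a linear bound holds in every norm.
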